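# A Short Convergence Proof for the One-Sample Stochastic Conditional Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the $\mathcal O(1/\sqrt k)$ convergence theorem of Dresdner et al. (2022) for H-SAG-CGM, a conditional gradient method that combines smoothing with stochastic average gradients. Between two samplings of a summand, the algorithm acts on that summand like one long step with an exact gradient. After a rescaling, the descent lemma bounds this step even though the smoothing parameter changes along the way. No recursion for the gradient error is needed, and one argument covers the smooth term and an arbitrary closed convex non-smooth term. The constants are at least as good as the original ones, apart from a scaling correction that we show to be necessary.

## 1 INTRODUCTION

Our subject is the composite finite-sum problem

$$
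\min_{w\in\mathcal W}\Big\{F(w)\triangleq f(Xw)+g(Aw)\Big\},\qquad f(z)\triangleq\frac1n\sum_{i=1}^n f_i(z_i). \tag{1}
$$

Here $\mathcal W\subset\mathbb R^d$ is convex and compact, and the matrices $X\in\mathbb R^{n\times d}$ and $A\in\mathbb R^{m\times d}$ have rows $x_i^T$ and $a_l^T$. The functions $f_i:\mathbb R\to\mathbb R$ are convex and $L_f$-smooth, and $g$ is proper, closed and convex. There are two settings:

- **(S1)** The proximal operator of $g$ is available.
- **(S2)** The function $g$ splits as $g(z)=\frac1m\sum_{l=1}^m g_l(z_l)$, with each $g_l$ proper, closed and convex.

The second setting is motivated by semidefinite programs with too many constraints to read in every iteration.

Dresdner et al. (2022) introduced H-SAG-CGM, a conditional gradient method (CGM) for Problem (1). Each iteration reads one $f_i$ and, in (S2), one $g_l$. Their main result, Theorem 4.1, bounds the expected smoothed gap by $C_1/\sqrt k+C_2/k+C_3/k^2$ when $g$ is Lipschitz continuous or an indicator function.

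**Contributions.** We reprove this theorem for both variants of the algorithm, with the same parameters and arbitrary initial gradient estimates.

▷ The proof has two short lemmas. One applies the descent lemma to a block of iterations. The other sums over blocks, using the fact that the wait for the next sample is geometric.

▷ There is no case distinction on $g$, which need not be Lipschitz continuous or an indicator.

▷ Our $C_2$ and $C_3$ are no larger than the original ones. The original $C_1$ is false as printed because it scales incorrectly with $A$. We prove the corrected version (see Section 4.4).

| Task | Dresdner et al. (2022) | This paper |
|---|---|---|
| Decreasing the smoothing parameter | Gap recursion, using inequalities of Tran-Dinh et al. (2018) | Descent lemma after rescaling (Lemma 4.1) |
| Sampling $f$ | Error bound imported from Négiar et al. (2020) | Lemma 4.2 |
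| Sampling $g$ | A second error recursion, with two cases for $g$ | Lemma 4.2 again |
| Solving and summing error recursions | Two further lemmas | Not needed |

*Table 1: Ingredients of the two proofs.*

## 2 RELATED WORK

**CGM for Smooth Objectives.** Négiar et al. (2020) combine the method of Frank and Wolfe (1956) with the stochastic average gradient (SAG) estimator of Schmidt et al. (2017). They solve a recursion for the $\ell_1$ error of the estimator and insert the solution into a recursion for the objective. We borrow their pairing of $\ell_1$ and $\ell_\infty$ diameters. The unified analyses of Nazykov et al. (2024) and Nandhan et al. (2026) also rest on error recursions.

**CGM for Composite Objectives.** Yurtsever et al. (2018) apply the smoothing of Nesterov (2005) with a decreasing parameter. Locatello et al. (2019), Vladarean et al. (2020) and Dresdner et al. (2022) develop stochastic versions, and Silveti-Falls et al. (2026) treat deterministic nonconvex problems. The only earlier proof we know of the theorem considered here is the original one.

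**Primal-Dual Views.** Bach (2015) relates CGM to mirror descent on the dual, and Lu and Freund (2021) analyze a stochastic CGM in this way. Our reduction (3) is the weighted regret argument of Abernethy and Wang (2017). The closest work in spirit is Wang et al. (2021, Section 4.1.2). They interpret a cyclic incremental CGM as a lazy follow-the-leader strategy and obtain a rate of $\tilde{\mathcal O}(n/k)$ for smooth objectives; see also Shah (2018). Our weights $\lambda_t$ play the role of the nondecreasing regularization weights in dual averaging (Nesterov, 2009). What we add is a single inequality that covers stale derivatives and stale smoothing parameters together, and its summation over random blocks.

**Short Proofs for SAG.** Zhu et al. (2026) give a short analysis of SAG for smooth unconstrained problems. They bound all delays with high probability, at the cost of a logarithmic factor, and then estimate the gradient error. Our argument uses only expected waiting times.

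## 3 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $D_{\mathcal W}$ for the Euclidean diameter of $\mathcal W$. For a matrix $M$, let

$$
D_1(M)\triangleq\max_{u,v\in\mathcal W}\|M(u-v)\|_1,\qquad D_\infty(M)\triangleq\max_{u,v\in\mathcal W}\|M(u-v)\|_\infty .
$$

The oracle $\operatorname{lmo}(v)$ returns a minimizer of $\langle v,\cdot\rangle$ over $\mathcal W$. A function $h$ is $L$-smooth if its gradient is $L$-Lipschitz. It then satisfies the descent lemma, $h(z')\le h(z)+\langle\nabla h(z),z'-z\rangle+\frac L2\|z'-z\|^2$.

**Assumption.** Problem (1) has a solution $w^\star$ with finite value $F^\star$. We take $L_f>0$. The case $L_f=0$ follows by passing to the limit, since the algorithm does not use $L_f$.

### 3.1 Smoothing

For $\beta>0$, the Moreau envelope of a proper closed convex function $\psi$ is

$$
\psi_\beta(z)\triangleq\min_r\Big\{\psi(r)+\frac1{2\beta}\|z-r\|^2\Big\}=\max_y\Big\{\langle y,z\rangle-\psi^*(y)-\frac\beta2\|y\|^2\Big\}.
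$$

It is convex and $\frac1\beta$-smooth, with gradient $(z-\operatorname{prox}_{\beta\psi}(z))/\beta$ (Bauschke and Combettes, 2017, Chapter 12). By definition, $\psi_\beta\le\psi_{\beta'}\le\psi$ whenever $\beta'\le\beta$.

In (S1), $g_\beta$ is the envelope of $g$. In (S2), we set $g_\beta(z)\triangleq\frac1m\sum_l g_{\beta,l}(z_l)$, where $g_{\beta,l}$ is the envelope of $g_l$. This is the normalization used in Lemma 4.1 and Appendix D of Dresdner et al. (2022). It equals the envelope of $g$ with parameter $m\beta$. In both settings, $F_\beta(w)\triangleq f(Xw)+g_\beta(Aw)$.

## 4 ALGORITHM & CONVERGENCE

### 4.1 The Method

**Algorithm 1: H-SAG-CGM** (Dresdner et al., 2022)

*Input:* $\beta_0>0$, $w_1=w_0\in\mathcal W$, $\alpha_0\in\mathbb R^n$, $\gamma_0\in\mathbb R^m$. For $t\ge0$, let $\eta_t=\frac2{t+1}$ and $\beta_t=\frac{\beta_0}{\sqrt{t+1}}$.

For $t=1,2,\dots$:

1. Draw $j$ uniformly from $\{1,\dots,n\}$. Obtain $\alpha_t$ from $\alpha_{t-1}$ by overwriting entry $j$ with $\frac1nf_j'(x_j^Tw_t)$.
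2. *Variant 1, for (S1):* set $\gamma_t=\nabla g_{\beta_t}(Aw_t)$.
   *Variant 2, for (S2):* draw $l$ uniformly from $\{1,\dots,m\}$. Obtain $\gamma_t$ from $\gamma_{t-1}$ by overwriting entry $l$ with $\frac1mg_{\beta_t,l}'(a_l^Tw_t)$.
3. Set $v_t=X^T\alpha_t+A^T\gamma_t$ and $s_t=\operatorname{lmo}(v_t)$.
4. Set $w_{t+1}=w_t+\eta_t(s_t-w_t)$.

The draws in each iteration are independent of the past. The quantity to be bounded is the smoothed gap

$$
S_{\beta_k}(w_{k+1})\triangleq\mathbb E\big[F_{\beta_k}(w_{k+1})-F^\star\big].
$$

### 4.2 Analysis by Long Steps

**Centering.** Smoothing and the algorithm both commute with translating the variables and adding constants to the functions. In the analysis we may therefore assume that $w^\star=0\in\mathcal W$ and that $f_i$, $g$ and $g_l$ all vanish at $0$. Then $F^\star=0$, and $\langle v_t,s_t\rangle\le0$ by the choice of $s_t$.

Put $T_t\triangleq t(t-1)/2$ and $s_0\triangleq0$. Step 4 reads $T_{t+1}w_{t+1}=T_tw_t+ts_t$, so

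$$
T_qw_q-T_pw_p=\sum_{t=p}^{q-1}t\,s_t\qquad(0\le p<q). \tag{2}
$$

Fix $k\ge1$. Since $g_{\beta_k}\le g_{\beta_{k+1}}$ and $\langle v_t,s_t\rangle\le0$, we have

$$
T_{k+1}S_{\beta_k}(w_{k+1})\le\mathbb E[R_f+R_g], \tag{3}
$$

where $R_f$ and $R_g$ are the values of the regret

$$
R\triangleq T_{k+1}h_{k+1}(Mw_{k+1})-\sum_{t=1}^kt\,\langle y_t,Ms_t\rangle
$$

for $(h_t,M,y_t)=(f,X,\alpha_t)$ and $(h_t,M,y_t)=(g_{\beta_t},A,\gamma_t)$, respectively.

**Rescaling.** Given convex $L_t$-smooth functions $h_t$ with $L_t>0$, for $t\ge0$, define

$$
\phi_t(z)\triangleq L_th_t(z/L_t),\qquad u_t\triangleq L_tw_t,\qquad\lambda_t\triangleq T_t/L_t .
$$

Each $\phi_t$ is convex and $1$-smooth. We call the sequence $(h_t,L_t)$ *admissible* if $\phi_{t+1}\le\phi_t$ and $\phi_t(0)\le0$ for all $t$, and both $L_t$ and $\lambda_t$ are nondecreasing.

The constant sequence $(f_i,L_f)$ is admissible. So is $(\psi_{\beta_t},1/\beta_t)$ for $\psi=g$ or $\psi=g_l$. Indeed, in this case

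$$
\phi_t(z)=\min_r\Big\{\frac{\psi(\beta_tr)}{\beta_t}+\frac12\|z-r\|^2\Big\},
$$

and $\psi(\beta r)/\beta$ is nondecreasing in $\beta$, because $\psi$ is convex and $\psi(0)=0$. Taking $r=0$ gives $\phi_t(0)\le0$. Finally, $\lambda_t=\beta_0t(t-1)/(2\sqrt{t+1})$ is nondecreasing.

**Lemma 4.1 (Long step).** *Let $(h_t,L_t)$ be admissible, let $M$ be a matrix of matching size, and let $0\le p<q$. Then*

$$
T_qh_q(Mw_q)-T_ph_p(Mw_p)-\sum_{t=p}^{q-1}t\,\langle\nabla h_p(Mw_p),Ms_t\rangle\le\frac{\lambda_q}2\|M(u_q-u_p)\|^2, \tag{4}
$$

*and*

$$
\lambda_q(u_q-u_p)\in(T_q-T_p)(\mathcal W-\mathcal W),\qquad u_{p+1}-u_p\in\eta_pL_{p+1}(\mathcal W-\mathcal W). \tag{5}
$$

The proof is in Appendix A.

**Discussion.** The only gradient in (4) is the one computed at time $p$, with the smoothing parameter of time $p$. For a single summand, this is the value that SAG stores until it samples that summand again. We therefore never have to compare a stored derivative with a current one.

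### 4.3 Stochastic Average Gradient (SAG) Bound

The next lemma applies to both $\alpha_t$ and, in Variant 2, $\gamma_t$.

**Lemma 4.2.** *Let $h_t(z)=\frac1N\sum_{i=1}^Nh_{t,i}(z_i)$, where $(h_{t,i},L_t)$ is admissible for each $i$. Suppose that iteration $t$ draws a uniform index, independently of the past, and obtains $y_t$ from $y_{t-1}$ by copying that entry of $\nabla h_t(Mw_t)$. Then*

$$
\mathbb E R\le N^2D_\infty(M)\,\|\nabla h_0(Mw_0)-y_0\|_1+D_1(M)D_\infty(M)\sum_{t=0}^k\eta_tL_{t+1}\min\{k,\,t+N\}.
$$

The proof is in Appendix B.

### 4.4 Convergence Rates

Substituting the two lemmas into (3) gives the main result. Appendix C carries out the substitution.

**Theorem 4.1.** *For every $k\ge1$, Algorithm 1 satisfies*

$$
S_{\beta_k}(w_{k+1})\le B_k\triangleq\frac{C_1}{\sqrt k}+\frac{C_2}k+\frac{C_3}{k^2}.
$$

*For Variant 1,*

▷ $C_1=2\beta_0^{-1}\|A\|^2D_{\mathcal W}^2$,

▷ $C_2=8L_fD_1(X)D_\infty(X)$,

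▷ $C_3=2n^2D_\infty(X)\big(\|\nabla f(Xw_1)-\alpha_0\|_1+L_fD_1(X)\big)$.

*For Variant 2,*

▷ $C_1=10\beta_0^{-1}D_1(A)D_\infty(A)$,

▷ $C_2=8L_fD_1(X)D_\infty(X)$,

▷ $C_3=2n^2D_\infty(X)\big(\|\nabla f(Xw_1)-\alpha_0\|_1+L_fD_1(X)\big)+2m^2D_\infty(A)\|\nabla g_{\beta_0}(Aw_1)-\gamma_0\|_1$.

Guarantees for Problem (1) follow as in Tran-Dinh et al. (2018) and Dresdner et al. (2022). We include their argument for completeness.

**Corollary 4.1.** *If $g$ (in Variant 1) or every $g_l$ (in Variant 2) is $L_g$-Lipschitz, then*

$$
\mathbb EF(w_{k+1})-F^\star\le B_k+\frac{\beta_0L_g^2}{2\sqrt k}.
$$

**Corollary 4.2.** *Let $g$ be the indicator of a closed convex set $\mathcal K$. Assume strong duality with a multiplier $y^\star$, so that $F^\star\le f(Xw)+\langle y^\star,Aw-r\rangle$ for all $w\in\mathcal W$ and $r\in\mathcal K$. Put $b_k=\beta_k$ in Variant 1 and $b_k=m\beta_k$ in Variant 2. Then $\xi_k\triangleq\mathbb E\operatorname{dist}(Aw_{k+1},\mathcal K)$ satisfies*

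$$
-\|y^\star\|\xi_k\le\mathbb Ef(Xw_{k+1})-F^\star\le B_k,\qquad\xi_k\le2b_k\|y^\star\|+\sqrt{2b_kB_k}=\mathcal O(1/\sqrt k).
$$

**Discussion.** Compared with Theorem 4.1 of Dresdner et al. (2022), our $C_2$ drops the term $2n^{-1}L_f\|X\|D_{\mathcal W}^2$, and our $C_3$ has $L_fD_1(X)$ in place of $32L_fD_1(X)$.

Their printed values of $C_1$ are $2\beta_0^{-1}\|A\|D_{\mathcal W}^2$ and $\beta_0^{-1}(2\|A\|D_{\mathcal W}^2+10D_1(A))$. Here $\|A\|$ should be squared, and the factor $D_\infty(A)$ from their Hölder step is missing from the last term. Appendix D gives a counterexample to the printed values. Our theorem implies the corrected statement. It also implies the printed statement whenever $\|A\|\le1$ and $D_\infty(A)\le1$, and every instance can be rescaled to satisfy these conditions without changing its iterates.

The new proof also closes a gap. For Lipschitz $g$, their Appendix D.2 uses the identity $\operatorname{prox}_g(z)=\lambda\operatorname{prox}_{g/\lambda}(z/\lambda)$. This holds for positively homogeneous $g$, but fails for $g=|\cdot-1|$ with $z=1$ and $\lambda=2$.

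## 5 CONCLUSION

The convergence of H-SAG-CGM follows from the descent lemma, applied to each summand between the times at which it is sampled. Centering and rescaling turn the smoothed functions into a decreasing sequence with a fixed smoothness constant, so both terms of the objective can be treated alike. Randomness enters only through the waiting-time estimate (7). That estimate holds without expectations for cyclic sampling, so Theorem 4.1 also holds for cyclic sampling with the same constants.

# Supplementary Material

## A Proof of Lemma 4.1

Let $z_t=Mu_t$ and $y=\nabla\phi_p(z_p)=\nabla h_p(Mw_p)$. By convexity, $c\triangleq\phi_p(z_p)-\langle y,z_p\rangle\le\phi_p(0)\le0$. Admissibility and the descent lemma give

$$
\phi_q(z_q)\le\phi_p(z_q)\le c+\langle y,z_q\rangle+\tfrac12\|z_q-z_p\|^2 .
$$

Multiply by $\lambda_q$ and use $\lambda_qc\le\lambda_pc$:

$$
\lambda_q\phi_q(z_q)\le\lambda_p\phi_p(z_p)+\langle y,\lambda_qz_q-\lambda_pz_p\rangle+\tfrac{\lambda_q}2\|z_q-z_p\|^2 .
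$$

Since $\lambda_t\phi_t(z_t)=T_th_t(Mw_t)$ and $\lambda_tz_t=T_tMw_t$, identity (2) turns this into (4).

Identity (2) also gives

$$
\lambda_q(u_q-u_p)=\sum_{t=p}^{q-1}t\,s_t-(\lambda_q-\lambda_p)L_p\,w_p .
$$

Here $0\le(\lambda_q-\lambda_p)L_p\le\lambda_qL_q-\lambda_pL_p=T_q-T_p$. As $\mathcal W$ is convex and contains $0$, the right side is a difference of two points of $(T_q-T_p)\mathcal W$. This is the first inclusion in (5).

For $p\ge1$, the second inclusion is the case $q=p+1$, because $p/\lambda_{p+1}=\eta_pL_{p+1}$. For $p=0$, it follows from $u_1-u_0=(L_1-L_0)w_0$ and $0\le L_1-L_0\le\eta_0L_1$. ∎

## B Proof of Lemma 4.2

Write $D_\infty=D_\infty(M)$ and $e=\nabla h_0(Mw_0)-y_0$. The regret splits as $R=\sum_iR_i$, where

$$
R_i=\frac{T_{k+1}}Nh_{k+1,i}\big((Mw_{k+1})_i\big)-\sum_{t=1}^kt\,y_{t,i}(Ms_t)_i .
$$

Fix $i$ and put $z_t=(Mu_t)_i$. Partition $\{0,\dots,k\}$ into blocks $\{p,\dots,q-1\}$, starting a block at time $0$ and at each time when $i$ is drawn. For $t$ in such a block, let $\Delta_t=T_q-T_t$.

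On each block, the inequality $\frac12(a^2-b^2)\le a(a-b)$ and the first inclusion in (5), applied to the pair $t<q$, give

$$
\begin{aligned}
\frac{\lambda_q}2(z_q-z_p)^2&=\frac{\lambda_q}2\sum_{t=p}^{q-1}\Big[(z_q-z_t)^2-(z_q-z_{t+1})^2\Big]\\
&\le\sum_{t=p}^{q-1}\lambda_q(z_q-z_t)(z_{t+1}-z_t)\le D_\infty\sum_{t=p}^{q-1}\Delta_t\,|z_{t+1}-z_t| .
\end{aligned}
$$

Throughout a block with $p\ge1$, the stored entry is $y_{t,i}=\frac1Nh_{p,i}'((Mw_p)_i)$. In the first block it differs from this value by $e_i$, which changes $R_i$ by at most $|e_i|D_\infty\Delta_0$. Now apply (4) to $h_{t,i}$ and row $i$ of $M$, and sum over the blocks. The function values telescope and $T_0=0$, so

$$
R_i\le D_\infty\Big(|e_i|\,\Delta_0+\frac1N\sum_{t=0}^k\Delta_t\,|z_{t+1}-z_t|\Big). \tag{6}
$$

The weight $\Delta_t$ is the sum of those $r\in\{t,\dots,k\}$ for which $i$ is not drawn at times $t+1,\dots,r$. It is therefore independent of $z_{t+1}-z_t$, which is determined by the first $t$ iterations. With $\rho=1-\frac1N$, we have $\sum_{j\ge0}\rho^j=N$ and $\sum_{j\ge0}j\rho^j=N(N-1)$. Hence

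$$
\mathbb E\Delta_t=\sum_{r=t}^kr\rho^{\,r-t}\le N\min\{k,\,t+N\}. \tag{7}
$$

Take expectations in (6) and sum over $i$:

$$
\mathbb ER\le N^2D_\infty\|e\|_1+D_\infty\sum_{t=0}^k\min\{k,\,t+N\}\;\mathbb E\|M(u_{t+1}-u_t)\|_1 .
$$

By the second inclusion in (5), the last norm is at most $\eta_tL_{t+1}D_1(M)$. ∎

## C Proof of Theorem 4.1

**The smooth term.** Apply Lemma 4.2 with $N=n$ and $L_t=L_f$. Since $\frac{t+n}{t+1}\le1+\frac n{t+1}\le2+\frac{n^2}{4(t+1)^2}$ and $\sum_{j\ge1}j^{-2}\le2$, the sum in the lemma is at most $L_f(4(k+1)+n^2)$. Thus

$$
\mathbb ER_f\le n^2D_\infty(X)\|\nabla f(Xw_1)-\alpha_0\|_1+L_fD_1(X)D_\infty(X)\big(4(k+1)+n^2\big).
$$

**The non-smooth term.** Now $L_t=1/\beta_t$. Since $t(t+2)\le(t+1)^2$,

$$
\eta_tL_{t+1}=\frac{2\sqrt{t+2}}{\beta_0(t+1)}\le\frac2{\beta_0\sqrt t}\qquad(t\ge1).
$$

In Variant 1, sum (4) over $(p,q)=(t,t+1)$ for $t=1,\dots,k$. Using $T_1=0$, (5) and $\lambda_{t+1}\eta_tL_{t+1}=t$, we get

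$$
R_g\le\|A\|^2D_{\mathcal W}^2\sum_{t=1}^k\frac t2\,\eta_tL_{t+1}\le\beta_0^{-1}\|A\|^2D_{\mathcal W}^2\,k^{3/2}.
$$

In Variant 2, apply Lemma 4.2 with $N=m$ and bound the minimum by $k$. From $\sum_{t=1}^kt^{-1/2}\le2\sqrt k-1$ we have $\beta_0\sum_{t=0}^k\eta_tL_{t+1}\le2\sqrt2+4\sqrt k-2\le5\sqrt k$. Thus

$$
\mathbb ER_g\le m^2D_\infty(A)\|\nabla g_{\beta_0}(Aw_1)-\gamma_0\|_1+5\beta_0^{-1}D_1(A)D_\infty(A)\,k^{3/2}.
$$

In both variants, $\mathbb E[R_f+R_g]\le\frac12\big(C_1k^{3/2}+C_2(k+1)+C_3\big)$. Insert this into (3) and divide by $T_{k+1}=k(k+1)/2$. ∎

### C.1 Proof of Corollary 4.1

If $\psi$ is $L_g$-Lipschitz, then

$$
\psi_\beta(z)\ge\psi(z)+\min_{\tau\ge0}\Big\{\frac{\tau^2}{2\beta}-L_g\tau\Big\}=\psi(z)-\frac{\beta L_g^2}2 .
$$

Hence $F\le F_{\beta_k}+\beta_kL_g^2/2$, and Theorem 4.1 gives the claim. ∎

### C.2 Proof of Corollary 4.2

Here $g_{\beta_k}=\operatorname{dist}(\cdot,\mathcal K)^2/(2b_k)$. We have

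$$
-\|y^\star\|\xi_k\le\mathbb Ef(Xw_{k+1})-F^\star\le B_k-\frac{\xi_k^2}{2b_k}.
$$

The left inequality is the multiplier condition with $r$ the projection of $Aw_{k+1}$ onto $\mathcal K$. The right one combines Theorem 4.1 with Jensen's inequality. Solving the resulting quadratic inequality gives

$$
\xi_k\le b_k\|y^\star\|+\sqrt{b_k^2\|y^\star\|^2+2b_kB_k}\le2b_k\|y^\star\|+\sqrt{2b_kB_k}.\qquad∎
$$

## D The Scaling of $C_1$

For $c>0$, replace $(A,g,\beta_0,\gamma_0)$ by $(cA,\,g(\cdot/c),\,c^2\beta_0,\,\gamma_0/c)$. The iterates, the smoothed gap and our constants are unchanged. The values of $C_1$ printed in Dresdner et al. (2022), however, are divided by $c$.

For a counterexample, take $d=m=n=1$, $\mathcal W=[-1,1]$, $X=0$, $f_1=0$ and $A=c$, and let $g$ be the indicator of $\{0\}$. Start from $\beta_0=c^2$, $w_1=1$, $\alpha_0=0$ and $\gamma_0=g_{\beta_0}'(Aw_1)=1/c$. Both variants produce $w_2=-1$ and $w_3=1/3$, so

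$$
S_{\beta_2}(w_3)=\frac{\sqrt3}{18}\qquad\text{for every }c>0.
$$

The printed constants satisfy $C_2=C_3=0$ and $C_1\le28/c$. The printed bound therefore fails at $k=2$ when $c=1000$.
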